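# HÖLDER METRIC REGULARITY OF SUBDIFFERENTIALS AND TILT STABILITY: A COUNTEREXAMPLE AND PLANAR THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\bar x$ be a local minimizer of a prox-regular and subdifferentially continuous function $f$ on $\mathbb R^n$. We ask whether $p$-order metric regularity of $\partial f$ at $\bar x$ for $0$ must be strong, and hence equivalent to Hölder tilt stability. For $p=1$ this is a conjecture of Drusvyatskiy, Mordukhovich, and Nghia. We show that the answer depends on $p$. It is negative for $n\ge2$ and $p\le(5-\sqrt{17})/4\approx0.219$, even when $\nabla f$ is Lipschitz. It is positive for $n=2$ and $p>1/4$. Among planar functions whose stationary set has upper box dimension at most one, $(5-\sqrt{17})/4$ is the exact threshold. We obtain corresponding thresholds for $C^{k-1,1}$ functions, and a positive answer in every dimension for $C^k$ functions with $k\ge1+1/p$.

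**Key words.** Hölder metric regularity, strong metric regularity, Hölder tilt-stable minimizer, prox-regularity, open mapping

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, let $\bar x$ be a local minimizer of $f$, and let $p>0$. Write $f_v:=f-\langle v,\cdot\rangle$, and denote open and closed balls by $B(x,r)$ and $B[x,r]$. The subdifferential $\partial f$ is *$p$-order metrically regular* at $\bar x$ for $0$ if there are $\tau,\delta>0$ such that
$$d(x,(\partial f)^{-1}(v))\le\tau\, d(v,\partial f(x))^p\quad\forall (x,v)\in B(\bar x,\delta)\times B(0,\delta).\tag{1.1}$$
The regularity is *strong* if, in addition, some fixed ball about $\bar x$ contains exactly one point of $(\partial f)^{-1}(v)$ for each small $v$.

Zheng and Ng [19] introduced two related notions. The point $\bar x$ is a *tilt-stable $p$-order minimizer* if, for some $r>0$ and all small $v$, one can select a minimizer $x_v$ of $f_v$ over $B[\bar x,r]$ so that $x_0=\bar x$ and $v\mapsto x_v$ is $p$-Hölder. It is a *stable $q$-order sharp minimizer* if, for some $r,\kappa>0$ and all small $v$, there is $x_v\in B(\bar x,r)$, with $x_0=\bar x$, such that $f_v(x)\ge f_v(x_v)+\kappa|x-x_v|^q$ on $B(\bar x,r)$. Extending the case $p=1$ (cf. [6, 13]), they proved the following result [19, Theorem 5.7].

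**Theorem I.** *If $f$ is prox-regular and subdifferentially continuous at the local minimizer $\bar x$ for $0$, then these properties are equivalent:*

(i) *$\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$;*

(ii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$;*

(iii) *$\bar x$ is a stable $\frac{1+p}{p}$-order sharp minimizer of $f$.*

Property (i) combines the error bound (1.1) with uniqueness of perturbed stationary points. It is natural to ask whether uniqueness has to be assumed.

**Question.** *In the setting of Theorem I, does (1.1) alone imply* (i)–(iii)*?*

For $p=1$, a positive answer was conjectured by Drusvyatskiy, Mordukhovich, and Nghia [7, Conjecture 4.7]. Ouyang and Milzarek [12] recently proved this conjecture for definable functions. We know of no earlier treatment of the Question for $p<1$.

We show that the answer changes with $p$, already in the plane. For an integer $k\ge2$, let
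$$p_k:=\frac{2k+1-\sqrt{4k^2+1}}{2k},\qquad\text{the root in $(0,1)$ of}\qquad p+\frac p{1-p}=\frac1k.\tag{1.2}$$
Then $\frac1{2k+1}<p_k<\frac1{2k}$ and $p_2=\frac{5-\sqrt{17}}4$. Our results are as follows.

- For $n\ge2$ and $p\le p_k$, the answer is negative, even for $C^{k-1,1}$ functions (Theorem 3.1).
- For $n=2$, the answer is positive if $p>\frac14$. It is also positive if $p>p_2$ and $(\partial f)^{-1}(0)$ has upper box dimension at most one near $\bar x$. Under this dimension condition, $p_2$ is the exact threshold. For $C^{k-1,1}$ functions, the same statements hold with $\frac1{2k}$ and $p_k$ (Theorem 5.1 and Corollary 5.2).
- For every $n$, the answer is positive if $f$ is $C^k$ and $k\ge\frac{1+p}p$ (Theorem 5.3).

We do not settle the conjecture for $p=1$ and $n\ge3$. Nor do we settle the planar range $p_2<p\le\frac14$ for arbitrary stationary sets.

The planar theorem rests on showing that a Hölder metrically regular gradient of sufficiently high order has discrete fibres. The closest earlier results concern mappings of the whole plane. Lipschitz quotient mappings of the plane have finite fibres [4], and we do not regard the planar case $p=1$ as new. Johnson, Lindenstrauss, Preiss, and Schechtman [11] extended this to certain uniform quotient mappings, and constructed one with power-type moduli that collapses an interval. Our problem is local, and our exponents depend on the mapping being a gradient. To pass from discreteness to convexity we use a theorem of Ball [2], following an idea of Šverák described in [10].

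Section 2 contains two reductions, and section 3 gives the counterexample. In section 4 we count the stationary points of tilted planar functions. The positive results are deduced in section 5.

## 2. Preliminaries

As in [19], $\partial f$ is the Clarke–Rockafellar subdifferential. The function $f$ is *prox-regular* at $\bar x$ for $0$ if, for some $\sigma>0$,
$$f(y)\ge f(x)+\langle v,y-x\rangle-\sigma|y-x|^2$$
whenever $v\in\partial f(x)$ and $(x,y,v,f(x))$ is near $(\bar x,\bar x,0,f(\bar x))$. It is *subdifferentially continuous* there if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. Under these two conditions, the Clarke–Rockafellar and limiting subdifferentials have the same graph near $(\bar x,0)$.

A function is $C^{k-1,1}$ if its derivatives of order $k-1$ are locally Lipschitz. Every $C^{1,1}$ function has both properties above. A mapping is *discrete* if each point is isolated in its fibre. A bounded set has *upper box dimension at most one* if, for every $D>1$, it can be covered by $O(r^{-D})$ balls of radius $r$. The letters $c,C$ denote positive constants that may change from line to line.

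Suppose that $f$ is $C^1$ near $\bar x$, that $F=\nabla f$, and that (1.1) holds. Then there are $\delta\le\frac12$ and an open neighborhood $G$ of $\bar x$ on which $|F|<\delta$ and
$$d(x,F^{-1}(v))\le\tau|F(x)-v|^p\quad\forall x\in G,\ |v|<\delta.\tag{2.1}$$
In particular, $F$ is open on $G$, and (2.1) remains true when $p$ is decreased.

**Lemma 2.1.** *Let $U\subset\mathbb R^n$ be open and connected. Let $f$ be $C^2$ on $U$, or let $n=2$ and $f$ be $C^{1,1}$ on $U$. Suppose that $\nabla f$ is open and discrete and that some $f_v$ has a local minimizer in $U$. Then $f$ is strictly convex on every ball in $U$.*

*Proof.* Let $K$ be the relatively closed set of points at which $\nabla f$ is not a local homeomorphism. Both $K$ and $\nabla f(K)$ have topological dimension at most $n-2$ [14, Theorem I.4.6]. For $n=2$, the set $K$ is discrete by Stoïlow's theorem [16]. Hence $U\setminus K$ is connected and dense, and $\nabla f(K)$ has empty interior.

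The given minimizer is an isolated stationary point, so it is strict. Thus $f_{v'}$ has a local minimizer in $U$ for all $v'$ near $v$. Taking $v'\notin\nabla f(K)$ gives one in $U\setminus K$.

Ball's theorem [2, Theorem 1] states that a $C^1$ function on an open convex set is strictly convex if its gradient is locally injective and it has a locally supporting hyperplane at one point. Applied along chains of balls, it shows that $f$ is locally convex on $U\setminus K$. In either case of the lemma, $\nabla^2f$ is therefore positive semidefinite almost everywhere in $U$, and $f$ is convex on balls. If it were not strictly convex, $\nabla f$ would be constant on a segment. ∎

The next reduction is standard for $p=1$ (cf. [12]).

**Lemma 2.2.** *Let $f$ be prox-regular and subdifferentially continuous at a local minimizer $\bar x$ for $0$, and let (1.1) hold. There is a function $e$, of class $C^{1,1}$ near $\bar x$, such that*

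(i) *$\bar x$ is a local minimizer of $e$, strict if it is strict for $f$;*

(ii) *$(\nabla e)^{-1}(0)$ and $(\partial f)^{-1}(0)$ agree near $\bar x$;*

(iii) *$\nabla e$ is $\min\{p,1\}$-order metrically regular at $\bar x$ for $0$;*

(iv) *if $\nabla e$ is injective near $\bar x$, then the regularity in (1.1) is strong.*

*Proof.* For small $r,\lambda>0$, put
$$e(u):=\min_{x\in B[\bar x,r]}\Big\{f(x)+\frac1{2\lambda}|x-u|^2\Big\}.$$
Then (i) holds. By [15, Proposition 13.37] and subdifferential continuity, $e$ is $C^{1,1}$ near $\bar x$, and the linear isomorphism $(x,v)\mapsto(x+\lambda v,v)$ carries $\operatorname{gph}\partial f$ onto $\operatorname{gph}\nabla e$ near $(\bar x,0)$. This gives (ii) and (iv).

Let $u$ be near $\bar x$, and write $u=x+\lambda w$ with $w=\nabla e(u)\in\partial f(x)$. For small $v$, (1.1) provides $x'\in(\partial f)^{-1}(v)$ with $|x'-x|\le2\tau|v-w|^p$. Then $u':=x'+\lambda v$ satisfies $\nabla e(u')=v$ and $|u'-u|\le2\tau|v-w|^p+\lambda|v-w|$. This proves (iii). ∎

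## 3. Hölder metric regularity without tilt stability

Fix an integer $k\ge2$, and put $a:=1/p_k$ and $b:=a/(a-1)$. By (1.2), $a=k(b+1)$. Define
$$f(s,t):=|s|^a\big(3+e^t\sin(|s|^{-b})\big)\quad(s\ne0),\qquad f(0,t):=0.\tag{3.1}$$

**Theorem 3.1.** *The function (3.1) is $C^{k-1,1}$, and the origin is a local minimizer. Its gradient is $p$-order metrically regular at the origin for $0$ whenever $0<p\le p_k$. Near the origin, its stationary set is the line $s=0$. The regularity is not strong, and the origin is not a tilt-stable minimizer of any order.*

Adding $x_3^2+\dots+x_n^2$ gives a negative answer to the Question in every dimension $n\ge2$.

*Proof.* Derivatives of order $j\le k$ are $O(|s|^{a-j(b+1)})$ as $s\to0$, locally uniformly in $t$. They tend to zero for $j<k$ and are bounded for $j=k$. Hence $f$ is $C^{k-1,1}$.

For $|t|\le1$ we have $f(s,t)\ge0=f(0,t)$. If $v=(0,\varepsilon)$ with $\varepsilon>0$, then no minimizer of $f_v$ over $B[0,r]$ lies in $B(0,\min\{r,1\})$. This excludes tilt stability of any order.

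Put $F:=\nabla f$. For $s>0$, differentiation shows that $F(s,t)=v$ is equivalent to the complex equation
$$\exp(t+is^{-b})=H_v(s),\tag{3.2}$$
where
$$A_v(s):=-\frac{v_1}b\,s^{b+1-a}+iv_2s^{-a},\qquad H_v(s):=A_v(s)+\frac ab\,s^b\big(3+\operatorname{Im}A_v(s)\big).$$
Since $H_0(s)\to0$ as $s\downarrow0$ and $f$ is even in $s$, the stationary set is as claimed. It remains to prove (2.1) with $p=1/a$.

*Local solvability.* Suppose that $s_1>0$ is small and $e^{-2}\le|H_v(s_1)|\le e^2$. Since $\operatorname{Im}A_v=\operatorname{Im}H_v$, we have $A_v(s_1)=H_v(s_1)+O(s_1^b)$. Moreover,
$$|sA_v'/A_v|\le a,\qquad \operatorname{Re}(sA_v'/A_v)\le-(a-b-1)<0.$$
On $[s_1/2,2s_1]$, therefore, $|A_v|$ lies between two positive constants, and both $H_v-A_v$ and $s(H_v-A_v)'$ are $O(s_1^b)$. Write $\log H_v(s)=T(s)+i(s^{-b}+P(s))$ on this interval. It follows that
$$-C/s_1\le T'\le-c/s_1,\qquad P'\ge c\,s_1^{-b-1}.\tag{3.3}$$

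Let $\omega\le\pi$ be the distance from $P(s_1)$ to $2\pi\mathbb Z$. By (3.3), $P(s)\in2\pi\mathbb Z$ for some $s$ with $|s-s_1|\le C\omega s_1^{b+1}$. The point $(s,T(s))$ solves (3.2), so
$$d\big((s_1,\log|H_v(s_1)|),F^{-1}(v)\big)\le C\omega s_1^b.\tag{3.4}$$

Now let $x=(s_0,t_0)$ and $v\ne F(x)$ be small. By symmetry, assume $s_0\ge0$. Put $u:=F(x)$ and $r:=|v-u|^{1/a}$. We must show that $d(x,F^{-1}(v))\le Cr$. Fix a small constant $\varepsilon>0$.

*Case 1: $|v-u|<\varepsilon s_0^a$.* Put $\sigma:=|v-u|s_0^{-a}$. Then
$$|H_v(s_0)-\exp(t_0+is_0^{-b})|\le C\sigma.$$
Thus, for $s_1=s_0$, we have $|T(s_0)-t_0|\le C\sigma$ and $\omega\le C\sigma$. By (3.4), $d(x,F^{-1}(v))\le C\sigma$.

On the other hand, (3.3) provides $s_1$ with $\log|H_v(s_1)|=t_0$ and $|s_1-s_0|\le C\sigma s_0$. Applying (3.4) there gives $d(x,F^{-1}(v))\le C(\sigma s_0+s_0^b)$. These two estimates suffice, because
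$$\sigma s_0\le\sigma^{1/a}s_0=r,\qquad \min\{\sigma,s_0^b\}\le\sigma^{1/a}(s_0^b)^{1-1/a}=r.$$

*Case 2: $|v-u|\ge\varepsilon s_0^a$.* Here $s_0\le Cr$. If $v=0$, use the solution $(0,t_0)$. Otherwise $|H_v(s)|\to\infty$ as $s\downarrow0$.

If $s_0>0$, then $|A_u(s_0)|\le C$ by (3.2). If $s_0=0$, then $u=0$. Hence, for a large constant $L$ and small $r$,
$$|A_v(Lr)|\le|A_u(Lr)|+|A_{v-u}(Lr)|\le C\Big(\frac{s_0}{Lr}\Big)^{a-b-1}+CL^{-a}.$$
Fix $L$ so large that $|H_v(Lr)|<e^{-1}$ for all small $r$. Then $|H_v(s_1)|=e^{t_0}$ for some $s_1\in(0,Lr)$. By (3.4) and $b>1$,
$$d(x,F^{-1}(v))\le|s_0-s_1|+Cs_1^b\le Cr.\qquad∎$$

## 4. Stationary points of tilted planar functions

Throughout this section, $k\ge2$ is an integer, $0<p\le1/k$, and $Q:=(-4,4)^2$. The function $f$ is $C^{k-1,1}$ near $\overline Q$, and $F:=\nabla f$ satisfies $F(0)=0$ and (2.1) with $G\supset\overline Q$. The origin need not be a minimizer. Put
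$$Q_R:=[-R,R]^2,\qquad Z:=F^{-1}(0),\qquad N(v,R):=\#(F^{-1}(v)\cap Q_R).$$
Let $\Omega$ be the set of points of $Q$ that are isolated in their fibres.

**Lemma 4.1.** *There is a null set $E\subset\mathbb R$ with the following properties, where $v$ is called good if $v\notin E\times E$.*

(i) *$F(Q\setminus\Omega)\subset E\times E$.*

(ii) *Let $V$ be open with $\overline V\subset Q$, and let $\Delta$ be an open disc disjoint from $F(\partial V)$. Then $\#(F^{-1}(v)\cap V)$ has the same finite value $m$ for all good $v\in\Delta$, and is at most $m$ for all $v\in\Delta$.*

(iii) *$\Omega$ is open. It contains every $x\in Q$ whose component in $F^{-1}(F(x))\cap Q$ is $\{x\}$.*

*Proof.* Extend $\partial_1f$ and $\partial_2f$ from $\overline Q$ to compactly supported Lipschitz functions. By [1, Theorem 2.5], almost every level set of such a function has finite length, and each of its components is a point or a Jordan curve. Let $E$ consist of the exceptional levels of the two functions.

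Let $\Gamma$ be the level set of the first function at $w\notin E$, and let $B\subset Q$ be a closed disc. Every component of $\Gamma\cap B$ meets $\partial B$. Otherwise, by Zoretti's theorem [16], it would be surrounded by a Jordan curve in $B\setminus\Gamma$. The function $\partial_1f-w$ would have constant sign on this curve and a zero inside it. It would then have a local extremum, contrary to the openness of $F$.

Since $\Gamma$ has finite length, only finitely many of its components meet a given compact subset of $Q$, and these are Jordan curves. Thus $\Gamma\cap Q$ is a one-dimensional manifold. The restriction of $F$ to it is open as a mapping into $\{w\}\times\mathbb R$. It is therefore strictly monotone on arcs, and so is a local homeomorphism. The same holds for horizontal lines. This proves (i).

In (ii), the mapping $F:V\cap F^{-1}(\Delta)\to\Delta$ is proper. Over each vertical or horizontal chord at a level outside $E$, it is therefore a finite covering. Intersecting chords have the same number of sheets, and any two such chords are joined by a chain of intersecting ones. This gives $m$. If some $v$ had $m+1$ preimages, then by openness so would nearby good values.

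If the component of $x$ is $\{x\}$, then $x$ has an open neighborhood $V$ with $\overline V\subset Q$ and $F(x)\notin F(\partial V)$. By (ii), a neighborhood of $x$ lies in $\Omega$. This proves (iii). ∎

Let $\mathcal U$ be the family of components of $\Omega$ that contain a local minimizer of some $f_v$. By Lemma 2.1, $f$ is locally convex on each $U\in\mathcal U$.

**Lemma 4.2.** *For each $U\in\mathcal U$ there is a convex $C^{1,1}$ function $f^U$ on $Q$ whose gradient $F^U$ has the following properties.*

(i) *$F^U=F$ on $U$.*

(ii) *On each connected subset of $Q\setminus U$, $F^U$ is a constant belonging to $E\times E$.*

(iii) *$F^U(S)\subset F(S)$ for each segment $S\subset Q$ that meets $U$.*

*Moreover, $U'\cap\operatorname{conv}U=\emptyset$ for distinct $U,U'\in\mathcal U$.*

*Proof.* Let $K$ be a component of $Q\setminus U$. Since $Q$ and $U$ are connected, so is $Q\setminus K$. The square $Q$ is unicoherent: two relatively closed connected sets that cover it have connected intersection. Hence the boundary of $K$ in $Q$ is connected. This boundary is nonempty and lies in $\partial U\cap Q\subset Q\setminus\Omega$. As $E\times E$ is totally disconnected, $F$ is constant on it.

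Define $F^U$ to be this constant on $K$, and to be $F$ on $U$. Properties (i)–(iii) follow. By (ii) and (iii), $F^U$ is Lipschitz. Its derivative vanishes almost everywhere off $U$, since its coordinates take values in the null set $E$ there. Thus its derivative is symmetric and positive semidefinite almost everywhere in $Q$, and $F^U$ is the gradient of a convex function.

Finally, $F^{U'}$ is constant on $U$. Fibres of the gradient of a convex function are convex, so $F^{U'}$ is constant on the open set $\operatorname{conv}U$. This set cannot meet $U'$, where $F^{U'}=F$ is discrete. ∎

For $a>0$, put $S(a):=\{x\in Q:d(x,Z)\le(\tau+1)a^p\}$. The next lemma expresses that an oscillation of height $a$ requires, on average, a length of order $a^{1/k}$.

**Lemma 4.3.** *Let $\Lambda\subset Q$ be a horizontal segment of length at least $1$. Let $w\in\mathbb R$, $0<\rho<1$, and $\lambda,M\ge1$. Suppose that distinct points $z_j\in\Lambda$ and numbers $\beta_j\in(0,M]$ satisfy*
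$$\partial_1f(z_j)=w,\qquad|F(z_j)|\le\lambda(\beta_j+\rho),\tag{4.1}$$
$$\min\{\beta_i,\beta_j\}\le M|z_i-z_j|\max_{[z_i,z_j]}|\partial_1f-w|\quad(i\ne j).\tag{4.2}$$
*Then, with $C$ depending only on $f,k,M$,*
$$\sum_j\min\{\beta_j,\rho\}\le C\rho\sum_a a^{-1/k}\operatorname{length}(\Lambda\cap S(2\lambda a)),\tag{4.3}$$
*where $a$ runs over the numbers $2^i\rho\le2M$ with $i=0,1,\dots$.*

*Proof.* For $a=2^i\rho\le2M$ with $i\in\mathbb Z$, consider the points with $a/2<\beta_j\le a$. Divide $\Lambda$ into intervals with lengths between $\frac c2a^{1/k}$ and $ca^{1/k}$.

If an interval $J$ contains $k$ of these points, repeated use of Rolle's theorem gives $|\partial_1f-w|\le C|J|^{k-1}$ on $J$. Then (4.2) gives $a/2\le CMc^ka$, which is false for small $c$.

By (2.1), (4.1), and $p\le1/k$, an interval containing one of these points lies in $S(2\lambda\max\{a,\rho\})$, again for small $c$. Their number is thus at most
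$$Ca^{-1/k}\operatorname{length}\big(\Lambda\cap S(2\lambda\max\{a,\rho\})\big).$$
Multiply by $\min\{a,\rho\}$ and sum, using $\sum_{a\le\rho}a^{1-1/k}\le C\rho^{1-1/k}$. ∎

The following proposition is the main estimate. Its proof pairs saddle points with extrema by the elder rule of persistent homology (cf. [8]). A shallow minimum on the boundary of a square can be paired with a distant saddle point only for a small set of tilts.

**Proposition 4.4.** *Let $1\le R<R_*<4$ and $0\le D\le2$. Suppose that $Z\cap Q_{R_*}$ can be covered by $O(r^{-D})$ discs of radius $r$. Then, for each $\varepsilon>0$ and all small $\rho$,*
$$\frac1{\rho^2}\int_{[-\rho,\rho]^2}N(v,R)\,dv\le C\Theta,\qquad\Theta:=\rho^{-\varepsilon}\big(1+\rho^{(2-D)p-1/k}\big).\tag{4.4}$$

*Proof.* Fix $R<R_1<R_2<R_3<R_*$, and put $\Lambda_y:=[-R_3,R_3]\times\{y\}$. Take $\lambda:=C_0\log(1/\rho)$ with a large constant $C_0$. The covering assumption gives
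$$\operatorname{area}(S(a)\cap Q_{R_3})\le Ca^{(2-D)p}\quad\forall a>0.$$
Consequently, for fixed $M$,
$$\int_{-R_3}^{R_3}\rho\sum_aa^{-1/k}\operatorname{length}(\Lambda_y\cap S(2\lambda a))\,dy\le C\rho\Theta.\tag{4.5}$$

*Step 1: generic tilts.* We discard a null set of $v$. We may assume that both coordinates of $v$ lie outside $E$. By the area formula, we may also assume that $F^{-1}(v)\cap Q$ is finite and that $F$ has an invertible symmetric derivative at each of its points. By Taylor expansion, each such point is a strict local extremum or a saddle point of $f_v$.

We may further assume that $f_v$ takes distinct values at these points. Indeed, the set where $F$ has an invertible derivative splits into countably many disjoint Borel sets on which $F$ is bi-Lipschitz [9, 3.2.2]. Let $\xi_i$ be the corresponding inverses, and put $c_i(v):=f_v(\xi_i(v))$. On the domain of $\xi_i$,
$$c_i(v')-c_i(v)=-\langle\xi_i(v),v'-v\rangle+O(|v'-v|^2).$$
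For $i\ne j$ we have $\xi_i(v)\ne\xi_j(v)$. So $\{c_i=c_j\}$ has no density point and is null.

*Step 2: local extrema in $Q_{R_2}$.* A local minimizer $x\in Q_{R_2}$ of $f_v$ lies in some $U\in\mathcal U$. It is the unique minimizer of the convex function $f^U_v$. Put
$$b:=\min_{\partial Q_{R_3}}f^U_v-f_v^U(x)\in(0,C].$$
By symmetry, it suffices to count the cases in which this minimum is attained on the top side.

Fix $w\in[-\rho,\rho]\setminus E$. Let $I_U$ be the set of $t\in[-\rho,\rho]$ for which such a case occurs for $U$ and $v=(w,t)$. For $t<t'$ in $I_U$, the minimum over the top side changes by $-(t'-t)R_3$, and the minimum over $Q_{R_2}$ changes by at least $-(t'-t)R_2$. Hence
$$b(t')\le b(t)-(R_3-R_2)(t'-t).$$
If $I_U\neq\emptyset$, choose $t_U\in I_U$ with $\beta_U:=b(t_U)>\frac12\sup_{I_U}b$. Then
$$|I_U|\le C\min\{\beta_U,\rho\}.\tag{4.6}$$

For $v=(w,t_U)$ and its minimizer $x$, put $g:=f_v^U-f_v^U(x)\ge0$. Let $z$ be a point of the top side with $g(z)=\beta_U$. Fix $y\in(R_2,\frac{R_2+R_3}2)$, and let $z_U$ minimize $g$ on $\Lambda_y$. Convexity along $[x,z]$ gives $g(z_U)\le(1-c)\beta_U$. So $z_U$ is not an endpoint of $\Lambda_y$, and $\partial_1f^U(z_U)=w$. Since $w\notin E$, we have $z_U\in U$.

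The subgradient inequality at $z_U$, tested at $x$ and at $z$, gives $0\le\partial_2g(z_U)\le C\beta_U$. Thus the points $z_U$ satisfy (4.1).

Let $U'\ne U$ be another member of $\mathcal U$ with $I_{U'}\neq\emptyset$. By Lemma 4.2, some line through $z_{U'}$ misses $U$. On this line $g$ is affine, and $g\ge\beta_U$ at its two intersections with $\partial Q_{R_3}$. Hence $g(z_{U'})\ge\beta_U$. By Lemma 4.2(iii),
$$c\beta_U\le g(z_{U'})-g(z_U)\le|z_U-z_{U'}|\max_{[z_U,z_{U'}]}|\partial_1f-w|.$$
This is (4.2).

Apply Lemma 4.3 and average over $y$. By (4.5) and (4.6), $\sum_U|I_U|\le C\rho\Theta$. Now integrate over $w$, and repeat the argument for $-f$. We conclude that the number of local extrema of $f_v$ in $Q_{R_2}$ has integral at most $C\rho^2\Theta$ over $[-\rho,\rho]^2$.

*Step 3: choice of an outer square.* Let $x\in Q_R$ be a saddle point of $f_v$. Let $e$ and $e'$ be eigenvectors for its negative and positive eigenvalues, respectively. For $\sigma\in[R_1,R_2]$, let $A_\pm(\sigma)$ be the components of $Q_\sigma\cap\{f_v<f_v(x)\}$ containing $x\pm he$ for small $h>0$. Define two *ascending components* in the same way, using $e'$ and $\{f_v>f_v(x)\}$.

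The depths
$$b_\pm(\sigma):=f_v(x)-\min_{A_\pm(\sigma)}f_v$$
are bounded and nondecreasing in $\sigma$. If $z$ attains this minimum, moving from $z$ in the direction of steepest descent shows that $|F(z)-v|\le b_\pm'(\sigma)$ wherever the derivative exists. Also,
$$\int_{R_1}^{R_2}\frac{b_\pm'(\sigma)}{b_\pm(\sigma)+\rho}\,d\sigma\le C\log(1/\rho).$$
By Chebyshev's inequality, for at least half of the values $\sigma\in[R_1,R_2]$, all such minimizers $z$, for both signs, satisfy
$$|F(z)|\le\lambda(b_\pm(\sigma)+\rho).\tag{4.7}$$
Call $x$ *controlled at $\sigma$* in this case. It suffices to bound the number of controlled saddle points, integrated over $v$ and $\sigma$. The sets involved are measurable, since components can be described by countably many polygonal paths.

*Step 4: pairing.* Fix $v$ and $\sigma$. Suppose first that $A_+=A_-$. Then there is a Jordan curve in $Q_\sigma$ that passes through $x$ along $e$ and on which $f_v\le f_v(x)$. It separates the two ascending components. They are therefore distinct, and at least one misses $\partial Q_\sigma$.

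If exactly one misses $\partial Q_\sigma$, assign its highest point to $x$. If both do, assign the lower of their highest points. The assigned point is a local maximizer of $f_v$.

This assignment is injective. Suppose that $x$ and $x'$ receive the same point $m$, with $f_v(x)<f_v(x')$. The ascending component of $x$ containing $m$ then contains $x'$ and both ascending components of $x'$. Both of these miss $\partial Q_\sigma$, so one contains a point higher than $m$. This contradicts the choice of $m$ for $x$.

Suppose next that $A_+\ne A_-$. Order the points $z\in Q_\sigma$ lexicographically by $(f_v(z),z_1,z_2)$. Each of $A_\pm$ has a least point; assign the later of these two points to $x$.

This assignment is also injective. If $x$ and $x'$ receive the same point $z$ and $f_v(x)<f_v(x')$, then the descending component of $x'$ containing $z$ contains both descending components of $x$. It thus contains a point preceding $z$, which is impossible.

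An assigned point in the interior of $Q_\sigma$ is a local extremum, and these were counted in Step 2. The corners account for at most four saddle points. By symmetry, it remains to count controlled saddle points assigned to the relative interior of the top side.

*Step 5: points on the top side.* Fix $\sigma$ and $w\in[-\rho,\rho]$. An assigned point $z$ of this kind satisfies $\partial_1f(z)=w$. For almost every $w$, there are finitely many such points. Let $I_z$ be the set of $t\in[-\rho,\rho]$ for which $z$ is assigned to a controlled saddle point of $f_{(w,t)}$ in $Q_R$.

For any $t$, with $v=(w,t)$, define
$$B_z(t):=\inf_\gamma\max_{u\in\gamma}\big(f_v(u)-f_v(z)\big)\in[0,+\infty].$$
Here $\gamma$ ranges over the paths in $Q_\sigma$ from $z$ to a point preceding $z$. The only term of $f_v(u)-f_v(z)$ that depends on $t$ is $t(\sigma-u_2)$. As $t$ increases, this term does not decrease, and the set of points preceding $z$ shrinks. Thus $B_z$ is nondecreasing.

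Let $t\in I_z$, with saddle point $x$. Every admissible path leaves the descending component containing $z$. There is also an admissible path through $x$ on which $f_v<f_v(x)$ except at $x$. Hence $B_z(t)=f_v(x)-f_v(z)$. Since $\sigma-u_2\ge(R_1-R)/2$ near $x$, the same path shows that
$$B_z(t-h)\le B_z(t)-\tfrac12(R_1-R)h\quad\text{for small }h>0.$$
So $B_z'\ge c$ almost everywhere on $I_z$. For nonempty $I_z$, put $\beta_z:=\sup_{I_z}B_z\le C$. Monotonicity gives
$$|I_z|\le C\min\{\beta_z,\rho\}.$$

Condition (4.1) follows from (4.7). The order of points on the top side does not depend on $t$. If $z'$ precedes $z$ there, then $[z,z']$ is an admissible path for every $t$, and this gives (4.2).

Apply Lemma 4.3 on $\Lambda_\sigma$, and integrate over $\sigma$ and $w$. By (4.5), the result is at most $C\rho^2\Theta$. This proves (4.4). ∎

We now compare (4.4) with two consequences of metric regularity.

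**Theorem 4.5.** *Under the assumptions of this section, $F$ is discrete near the origin in each of the following cases:*

(a) *$p>\frac1{2k}$;*

(b) *$p>p_k$ and $Z\cap Q$ has upper box dimension at most one.*

*Proof.* (a) Put $\eta:=2-\frac1{kp}>0$. Suppose that $Z\cap Q_{R_*}$ can be covered by $O(r^{-D})$ discs of radius $r$, and let $1\le R'<R<R_*$. Take a maximal $r$-separated subset of $Z\cap Q_{R'}$, with $\nu$ points, and put $\rho:=cr^{1/p}$ with $c$ small.

For every $v\in[-\rho,\rho]^2$, (2.1) provides a point of $F^{-1}(v)$ within $r/3$ of each of these $\nu$ points. Thus $\nu\le N(v,R)$ for small $r$, and (4.4) gives
$$\nu\le Cr^{-\varepsilon/p}(1+r^{\eta-D}).$$
On the smaller square we may therefore replace $D$ by $\max\{D-\eta/2,1/2\}$.

Start with $D=2$ on $Q_3$. After finitely many steps we obtain $D=1/2$ on $Q_1$. A nontrivial connected set containing $0$ meets every small circle about $0$, so covering its part in $Q_1$ requires at least $c/r$ discs. Hence the component of $0$ in $Z\cap Q$ is $\{0\}$, and Lemma 4.1(iii) applies.

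(b) By (1.2), we can choose $\eta',\eta$ with
$$0\le\frac1k-p<\eta'<\eta<\frac p{1-p}.$$
Apply (4.4) with $R=3$ and $D$ close to $1$. For each small $\rho$, it gives a good $v_0\in[-\rho,\rho]^2$ with $n_0:=N(v_0,3)\le\rho^{-\eta'}$.

Put $\gamma:=\rho^\eta$ and $h:=(\gamma/\tau)^{1/p}$. Choose good values $v_1,\dots,v_m$ near $[v_0,0]$, and put $v_{m+1}:=0$, so that $|v_{j+1}-v_j|<h$ and $m\le C(1+\rho/h)$. By the choice of $\eta$,
$$\gamma n_0\to0,\qquad\gamma(m+1)\to0\qquad(\rho\to0).\tag{4.8}$$

We construct shrinking squares into which no new stationary point can enter. Start with $r_0:=3$. Given $r_j$, put $n_j:=N(v_j,r_j)$. Let $i_j$ be the least integer $i\ge0$ for which the shell
$$\{x:r_j-4\gamma(i+1)<|x|_\infty\le r_j-4\gamma i\}$$
misses $F^{-1}(v_j)$. Set $r_{j+1}:=r_j-(4i_j+2)\gamma$.

Each point of $\partial Q_{r_{j+1}}$ has distance at least $2\gamma$ from $F^{-1}(v_j)$. By (2.1), $|F-v_j|>h$ on this boundary. Since $v_j$ is good, Lemma 4.1(ii) gives
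$$n_{j+1}\le N(v_j,r_{j+1})\le n_j-i_j.$$
Thus $\sum_ji_j\le n_0$, and the radii decrease in total by at most $4\gamma n_0+2\gamma(m+1)$. By (4.8), they all exceed $1$ when $\rho$ is small. Consequently $N(0,1)\le n_0<\infty$, and Lemma 4.1(iii) applies again. ∎

## 5. Hölder metric regularity and Hölder tilt-stable minima

We can now remove the word "strongly" from Theorem I in the following planar cases.

**Theorem 5.1.** *Let $f:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Suppose that $f$ is prox-regular and subdifferentially continuous at a local minimizer $\bar x$ for $0$. Let $p>0$, and assume one of the following:*

(a) *$p>\frac14$;*

(b) *$p>\frac{5-\sqrt{17}}4$, and $(\partial f)^{-1}(0)$ has upper box dimension at most one near $\bar x$;*

(c) *$\bar x$ is a strict local minimizer.*

*Then these properties are equivalent:*

(i) *$\partial f$ is $p$-order metrically regular at $\bar x$ for $0$;*

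(ii) *$\partial f$ is $p$-order strongly metrically regular at $\bar x$ for $0$;*

(iii) *$\bar x$ is a tilt-stable $p$-order minimizer of $f$;*

(iv) *$\bar x$ is a stable $\frac{1+p}p$-order sharp minimizer of $f$.*

*If $f$ is $C^{k-1,1}$ near $\bar x$ for an integer $k\ge2$, the bounds in* (a) *and* (b) *may be replaced by $\frac1{2k}$ and $p_k$, respectively.*

*Proof.* By Theorem I, only (i)$\Rightarrow$(ii) needs proof. Lemma 2.2 reduces the general case to that of a $C^{1,1}$ function. So assume that $f$ is $C^{k-1,1}$. It suffices to show that $\nabla f$ is injective near $\bar x$.

Replace $p$ by $\min\{p,1/k\}$, which preserves the strict lower bounds on $p$. After a translation and a dilation, the assumptions of section 4 hold. In cases (a) and (b), Theorem 4.5 shows that $\nabla f$ is discrete near $0$.

In case (c), we use the fact that the critical values of a planar $C^{1,1}$ function form a null set [3]. It implies that $f$ is constant on the component of $0$ in $Z\cap Q$. By strict minimality this component is $\{0\}$, and Lemma 4.1(iii) gives discreteness near $0$.

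In every case, Lemma 2.1 shows that $f$ is strictly convex near $0$. Its gradient is therefore injective there. ∎

The stationary set in Theorem 3.1 is locally a segment. Combining the two theorems gives an exact threshold.

**Corollary 5.2.** *Consider the planar functions that are prox-regular and subdifferentially continuous at a local minimizer $\bar x$ for $0$, and whose stationary set has upper box dimension at most one near $\bar x$. In this class, $p$-order metric regularity of $\partial f$ at $\bar x$ for $0$ always implies $p$-order tilt stability if and only if*
$$p>\frac{5-\sqrt{17}}4.$$
*For the $C^{k-1,1}$ functions in this class, $k\ge2$, the implication holds if and only if $p>p_k$.*

Our last result holds in every dimension. It extends the classical case $p=1$, $k=2$. The first part of the proof uses polynomial approximation in the manner of Yomdin (cf. [18]). The second follows ideas of Church [5] on differentiable open mappings.

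**Theorem 5.3.** *Let $f$ be $C^k$ near a local minimizer $\bar x\in\mathbb R^n$, where $k$ is an integer, $p>0$, and $k\ge\frac{1+p}p$. Then properties* (i)–(iv) *of Theorem 5.1 are equivalent.*

*Proof.* Assume (i), and put $F:=\nabla f$ and $m:=k-1$. Then (2.1) holds with exponent $1/m$. If $k=2$, the Hessian at $\bar x$ is invertible, and the inverse function theorem gives (ii). Let $k\ge3$.

We first show that the component of $\bar x$ in $F^{-1}(0)$ is $\{\bar x\}$. Suppose not. For each small $r$, choose $x_j\in F^{-1}(0)$ with $|x_j-\bar x|=3jr$, for $j=1,\dots,m^n+1$. The balls $B_j:=B[x_j,r]$ are disjoint. By (2.1), each $F(B_j)$ contains $\Delta_r:=B(0,(r/\tau)^m)$.

Let $P$ be the Taylor polynomial of $F$ at $\bar x$ of degree $m$. Since $|F-P|=o(r^m)$ on these balls, each point of $\Delta_r\setminus P(B_j)$ lies within $o(r^m)$ of the boundary of $P(B_j)$. The sets $P(B[x,r])$ form a semialgebraic family. Their boundaries therefore lie in zero sets of nonzero polynomials of uniformly bounded degree.

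In a ball of radius $\varrho\ge\varepsilon$, the $\varepsilon$-neighborhood of such a zero set has volume at most $C\varepsilon\varrho^{n-1}$ [17]. Thus
$$\operatorname{vol}(\Delta_r\setminus P(B_j))=o(\operatorname{vol}\Delta_r).$$
By Sard's theorem, for small $r$ some regular value of $P$ belongs to every $P(B_j)$. It has $m^n+1$ nondegenerate preimages, contrary to Bézout's theorem.

We can consequently choose an open neighborhood $V$ of $\bar x$ with compact closure in $G$, and a ball $\Delta$ about $0$ disjoint from $F(\partial V)$. Put
$$K:=\{x\in\overline V:\operatorname{rank}\nabla F(x)\le n-2\}.$$
Since $F$ is $C^2$, the compact set $F(K)$ has zero $(n-1)$-dimensional Hausdorff measure [9, 3.4.3]. Hence $\Delta\setminus F(K)$ is connected and dense in $\Delta$.

Near a point of $V\setminus K$, there are coordinates in which $F(y,z)=(y,g(y,z))$ with $z\in\mathbb R$. Openness forces each $g(y,\cdot)$ to be strictly monotone. So $F$ is a local homeomorphism there.

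The restriction $F|_V$ is thus a finite covering over $\Delta\setminus F(K)$. By openness, its number of sheets bounds the cardinality of every fibre of $F|_V$ over $\Delta$. Hence $F$ is discrete near $\bar x$. Lemma 2.1 gives (ii), and Theorem I gives the remaining equivalences. ∎

In particular, for $C^\infty$ functions the Question has a positive answer for every $p>0$. By Theorem 3.1, no fixed finite order of smoothness has this property when $n\ge2$.
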